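# A Stack Theorem for the Pathwidth of Weak-Memory Executions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generic verification methods for weak memory explore execution graphs of bounded width. Treewidth leads to tree automata. Pathwidth leads to word automata, and underlies the PSPACE metatheorem for robustness of Conrado, Spengler, Atig and Pavlogiannis. As pathwidth is the more restrictive measure, it is natural to ask which executions it loses.

We prove that, for a fixed number of threads and locations, a class of executions has bounded pathwidth iff it has bounded treewidth and its locations do not act as *stacks* of unbounded height. Specifically, a graph with treewidth below $k$ and no stack of height $h$ has pathwidth at most $k\log(|\mathsf{Tid}|+|\mathsf{Loc}|)+(hk)^{O(k)}$. The exponent is optimal up to a constant factor when $h\ge k^2$. For RMW-free classes over fixed finite domains that are closed under deleting events, pathwidth is bounded in terms of treewidth iff stack height is bounded, and this is decidable for the RMW-free executions of monotone KAT models. TSO, Release/Acquire, RC11 and Relaxed exclude stacks even with RMWs, while OCaml does not. Finally, already under TSO with three threads and three locations, treewidth $k$ allows pathwidth $2^{k^{1-o(1)}}$.

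## 1 Introduction

Under weak memory, an execution is a graph rather than a sequence. Its edges record the order within each thread ($\mathsf{sb}$), the source of each read ($\mathsf{rf}$), and the order of the writes to each location ($\mathsf{mb}$). Bounding the width of such graphs makes them accessible to automata, uniformly across memory models. Conrado and Pavlogiannis [4] develop this approach with *treewidth* and monadic second-order logic (MSO).

Conrado, Spengler, Atig and Pavlogiannis [5] work with *pathwidth* instead, so that executions become words. They obtain a PSPACE robustness algorithm for every memory model that is definable in Kleene Algebra with Tests (KAT) and has witnesses of polynomial pathwidth. This choice may be a real restriction, since binary trees have treewidth 1 and unbounded pathwidth. Graph theory says that subdivided binary trees are the only obstacle [9, 13]. However, such a tree may wander through all threads and locations, against the direction of the edges, so it is unclear what consistency axioms say about it. *Which executions need tree decompositions, and which memory models allow them?*

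**Our contributions.** We answer this question with a single pattern. A depth-first traversal of a tree pushes the nodes in preorder and pops them in postorder. A *stack of height $h$* is a family of edges on one location that matches pushes to pops in this way, for the complete binary tree of height $h$ (Section 3). Our main result states that stacks, and the number $\kappa\triangleq|\mathsf{Tid}|+|\mathsf{Loc}|$ of threads and locations, account for the whole difference between the two widths.

**Theorem 1.1.** *Let $G$ be a non-empty execution graph with $\mathsf{tw}(G)<k$, and let $h\ge1$. If $G$ contains a stack of height $h$, then $\mathsf{pw}(G)\ge(h-2)/4$. Otherwise,*
$$\mathsf{pw}(G)\le k\log\kappa+(11k)^{14k}h^{4k}.$$

This assumes no memory model. The general bound for graphs is $k\log n$, where $n$ is the number of vertices. Without tall stacks, the length of the execution drops out.

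Call a class *tied* if $\mathsf{pw}(G)\le f(\mathsf{tw}(G))$ on it, for some function $f$. Theorem 1.1 yields a decidable dichotomy, where *hereditary* means closed under deleting events, and *monotone* means that $\mathsf{sb}$ and $\mathsf{mb}$ occur only through their transitive closures.

**Theorem 1.2.** *Over fixed finite domains, a hereditary class of RMW-free execution graphs is tied iff its stacks have bounded height. If it is not tied, then its graphs of treewidth below 56 already have unbounded pathwidth. Given the domains and a monotone KAT model, it is decidable whether the class of its RMW-free consistent graphs is tied.*

For the models defined in [5], we need no restriction on RMWs.

**Corollary 1.3.** *Let $G$ be consistent in one of SC, TSO, PSO, PSI, SRA, RA, LRA, WRA, RC20, RC11, WRC11 and Relaxed, as defined in [5]. If $\mathsf{tw}(G)<k$, then $\mathsf{pw}(G)\le k\log\kappa+(11k)^{14k}$. The OCaml model is not tied, already with two threads and one non-atomic location.*

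Finally, the exponential dependence on treewidth is inherent.

**Theorem 1.4.** *For all sufficiently large $k$, the following exist.*

1. *For every $h\ge k^2$, an execution graph with one thread, one location, treewidth below $k$, no stack of height $h$, and pathwidth $(hk)^{\Omega(k)}$.*
2. *A TSO-consistent graph with three threads, three locations, treewidth below $k$, and pathwidth at least $2^{k^{1-o(1)}}$.*

## 2 Preliminaries

In this section, we set up notation for trees, widths and executions. Logarithms are in base 2, and omitted proofs appear in the appendix.

### 2.1 Background

**Graphs.** A *tree decomposition* assigns a bag of vertices to each node of a tree, so that every edge lies in a bag and the bags containing each vertex form a non-empty subtree. Its width is the largest bag size minus one. The treewidth $\mathsf{tw}$ is the smallest such width, and the pathwidth $\mathsf{pw}$ is the smallest when the tree is a path. Neither increases under taking minors. We identify a vertex set $X$ with the subgraph it induces, and write $N(X)$ for its neighbors outside $X$. Connected sets are non-empty.

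**Binary trees.** The tree $T_h$ consists of the binary strings of length at most $h$, and has pathwidth $\lceil h/2\rceil$ (see [9]). The *subtree* of $v$ consists of the strings extending $v$, including $v$. *Preorder* lists $v$ before the subtrees of $v0$ and $v1$, in this order, and *postorder* lists $v$ after them. A *copy* of $T_h$ in $T_H$ is a map $\iota$ such that $\iota(vc)$ extends $\iota(v)c$, for $c\in\{0,1\}$. Copies preserve both orders. We use two folklore facts.

**Lemma 2.1.** *Every coloring of $T_{qh}$ with $q$ colors has a monochromatic copy of $T_h$.*

**Lemma 2.2.** *Assign the vertices of a graph to the nodes of $T_h$, at most $p$ to each node. If, for each $v$, at most $p$ edges have exactly one endpoint assigned to the subtree of $v$, then the treewidth is below $7p$.*

### 2.2 Execution Graphs and Memory Models

**Execution graphs.** We follow [5]. An event is a read, a write, a read-modify-write (RMW) or a fence. Its label records its thread, location, values and annotation, all from finite domains. In an execution graph $G=\langle E,\mathsf{sb},\mathsf{rf},\mathsf{mb}\rangle$,

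- $\mathsf{sb}$ arranges the events of each thread in a directed path,
- $\mathsf{rf}$ gives each read or RMW exactly one source, which is a write or RMW with matching location and value, and
- $\mathsf{mb}$ arranges the writes and RMWs of each location in a directed path.

We let $\mathsf{po}\triangleq\mathsf{sb}^+$, $\mathsf{mo}\triangleq\mathsf{mb}^+$ and $\mathsf{fr}\triangleq(\mathsf{rf}^{-1};\mathsf{mo})\setminus\mathsf{id}$, and write $\mathsf{poloc}$ for the same-location part of $\mathsf{po}$. Widths and connectivity refer to the undirected graph of $\mathsf{sb}\cup\mathsf{rf}\cup\mathsf{mb}$.

**Memory models.** A *KAT model* [5, 11] is an expression built from these three relations and tests on labels by union, composition, inverse and transitive closure. A graph is consistent if the expression is irreflexive on it. The model is *monotone* if it uses $\mathsf{sb}$ and $\mathsf{mb}$ only through $\mathsf{po}$ and $\mathsf{mo}$.

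**Hereditary classes.** Consider a set of events that contains the source of each of its reads and RMWs. Restricting $\mathsf{po}$, $\mathsf{rf}$ and $\mathsf{mo}$ to it defines an execution graph. A class is *hereditary* if it is closed under such restrictions. The consistent graphs of a monotone model form a hereditary class, as a restriction only removes pairs from each subexpression.

## 3 Stacks in Execution Graphs

In this section, we define stacks and prove the first half of Theorem 1.1.

**Stacks.** A *stack of height $h$* is a family of edges $a_v\to b_v$, for $v\in T_h$, with pairwise distinct endpoints, such that

1. the edges are on one location, and are all in $\mathsf{rf}$ or all in $\mathsf{mb}$,
2. the events $a_v$ belong to one thread, and $\mathsf{po}$ lists them in preorder or its reverse, and
3. the events $b_v$ belong to one thread, and $\mathsf{po}$ lists them in postorder or its reverse.

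The two threads may coincide. For example, if one thread writes $1,2,\dots,7$ to $x$, and another reads $3,4,2,6,7,5,1$ from it, then the $\mathsf{rf}$-edges form a stack of height 2.

**Overtaking.** Two edges of the same relation and location *overtake* if they can be written as $a\to b$ and $a'\to b'$ with $a\xrightarrow{\mathsf{po}}a'$ and $b'\xrightarrow{\mathsf{po}}b$.

Preorder places a node next to its left child, and postorder places it next to its right child. So, the two orders together contain the whole tree.

**Lemma 3.1.** *If $G$ contains a stack of height $h$, then $\mathsf{pw}(G)\ge(h-2)/4$, and $G$ contains $h+1$ pairwise overtaking edges.*

## 4 Extracting a Stack from Large Pathwidth

In this section, we prove the second half of Theorem 1.1. We first find a binary tree of nested regions with small boundaries (Section 4.1). We then thin it out until the threads traverse the regions in a nested way (Section 4.2), and pick one edge from each region (Section 4.3). Throughout, $\mathsf{tw}(G)<k$.

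### 4.1 A Tree of Regions

The basic step removes a connected set containing prescribed vertices, at a small cost in pathwidth.

**Lemma 4.1.** *Let $F$ be a connected graph with $\mathsf{tw}(F)<k$, let $Z$ be a non-empty set of its vertices, and let $s=k(\log|Z|+2)$. If $\mathsf{pw}(F)\ge s$, then there is a connected set $Y$ disjoint from $Z$ such that $F-Y$ is connected, $|N(Y)|\le k$, and $\mathsf{pw}(Y)\ge\mathsf{pw}(F)-s$.*

**Regions and strands.** Let $Z_0$ consist of the first event of each thread and the $\mathsf{mo}$-first event of each location, so $|Z_0|\le\kappa$. A *region* is a connected set $X$ of events with $X\cap Z_0=\emptyset$ and $|N(X)|\le4k$. A *strand* of $X$ is a maximal $\mathsf{sb}$-path inside $X$. Distinct strands have distinct $\mathsf{sb}$-predecessors in $N(X)$, so there are at most $4k$ of them.

A region $Y\subseteq X$ is a *child* of $X$ if $X\setminus Y$ is connected and contains both ends of every strand of $X$.

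**Lemma 4.2.** *Every region $X$ with $\mathsf{pw}(X)\ge6k^2$ has two disjoint children, each of pathwidth at least $\mathsf{pw}(X)-6k^2$.*

A *tree of regions* of height $H$ is a family $(X_v)_{v\in T_H}$ in which $X_{v0}$ and $X_{v1}$ are disjoint children of $X_v$.

### 4.2 Aligning Regions with Threads

For a region $X$ and $Y\subseteq X$, the *hull* of $Y$ in $X$ consists of $Y$ and all events that lie between two events of $Y$ on a strand of $X$. A thread may leave a region and return, so disjoint regions can have overlapping hulls. However, each return splits a strand into several. As the number of strands is bounded, we can find a part of the tree where no new splitting occurs.

**Lemma 4.3.** *Let $K\ge2$, and consider a tree of regions of height $(4K)^{4k}$. There are a region $X$ of this tree and sets $A_z,C_z,R_z$, for $z\in T_{K-1}$, with the following properties, where hulls are taken in $X$.*

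1. *$C_z\cup R_z\subseteq A_z\subseteq X$.*
2. *If $z$ is not a leaf, then $A_{z0}$ and $A_{z1}$ lie in $C_z$ and have disjoint hulls.*
3. *$R_z$ is connected and disjoint from the hull of $C_z$. Moreover, some strand of $X$ has an event of $C_z$ between two events of $R_z$.*

Intuitively, $R_z$ is a ring around the core $C_z$. Some edge of the ring must join the two sides of the core, and this will be the edge of $z$ in the stack.

### 4.3 Finding the Edges

Let $K=256k^3h+2$ and $H=(4K)^{4k}$. As $4K\le(11k)^3h$, we have $2k+6k^2H\le(11k)^{14k}h^{4k}$. It thus suffices to find a stack of height $h$ when
$$\mathsf{pw}(G)\ge k(\log\kappa+2)+6k^2H.$$

**The root region.** Take a component of $G$ of largest pathwidth. It contains a whole thread, so it meets $Z_0$. Lemma 4.1, applied to its events in $Z_0$, gives a region $X_\varepsilon$ with $|N(X_\varepsilon)|\le k$ and $\mathsf{pw}(X_\varepsilon)\ge6k^2H$. By Lemma 4.2, it is the root of a tree of regions of height $H$. Let $X,A_z,C_z,R_z$ be given by Lemma 4.3.

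At most $k$ locations are written in $X_\varepsilon$. Indeed, the $\mathsf{mb}$-path of each such location starts outside $X_\varepsilon$, and so contains an event of $N(X_\varepsilon)$.

**One edge per ring.** Fix $z\in T_{K-2}$. By property 2, we can orient each strand of $X$, forwards or backwards, so that its events in $A_{z0}$ precede its events in $A_{z1}$. Call an event of $R_z$ *early* if it precedes all events of $C_z$ on its oriented strand, and *late* otherwise. By property 3, a late event follows all events of $C_z$ on its strand, and both kinds occur.

Since $R_z$ is connected, some edge joins an early event $a_z$ to a late event $b_z$. Two events of $R_z$ that are consecutive on a strand are of the same kind. So, this edge is in $\mathsf{rf}$ or $\mathsf{mb}$.

**Making the edges agree.** Color $z$ by the strands of $a_z$ and $b_z$, the orientations chosen for these two strands, and the relation, direction and location of the edge. There are at most $(4k)^2\cdot4\cdot2\cdot2\cdot k=256k^3$ colors. By Lemma 2.1, $T_{K-2}$ has a monochromatic copy of $T_h$.

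Let $z,z',z''$ be nodes of this copy, with $z'$ extending $z0$ and $z''$ extending $z1$. Then $R_{z'}\subseteq A_{z0}$ and $R_{z''}\subseteq A_{z1}$. Along the two oriented strands, we therefore have
$$a_z<a_{z'}<a_{z''}\qquad\text{and}\qquad b_{z'}<b_{z''}<b_z.$$
These are preorder and postorder. All endpoints are distinct, as the rings are pairwise disjoint.

If the edges point from $a_z$ to $b_z$, they form a stack. Otherwise, we mirror the tree and swap the names $a$ and $b$, as mirroring exchanges preorder with the reverse of postorder. Together with Lemma 3.1, this proves Theorem 1.1. ∎

## 5 A Dichotomy for Memory Models

In this section, we prove Theorem 1.2 and Corollary 1.3. Restricting a graph to a stack keeps its pathwidth large. Its treewidth may also remain large, since the definition of a stack leaves $\mathsf{mo}$ and the interleaving of pushes and pops largely free. A Ramsey argument removes this freedom.

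**Uniform stacks.** The *relative position* of two nodes says whether they are equal, whether one lies below the left or right child of the other, or else which is further left. A stack is *uniform* if all $a_v$ have one label, all $b_v$ have one label, and the $\mathsf{po}$- and $\mathsf{mo}$-comparisons among $a_u,b_u,a_v,b_v$ depend only on the relative position of $u$ and $v$.

**Lemma 5.1.** *Over fixed finite domains, for every $h$, every sufficiently tall stack contains a uniform stack of height $h$. The restriction of an RMW-free graph to the events of a uniform stack has treewidth below 56.*

Uniform stacks come in finitely many shapes, and each shape can be checked against a model.

**Lemma 5.2.** *Given finite domains and a monotone KAT model, it is decidable whether its RMW-free consistent graphs contain stacks of every height.*

Now consider a class as in Theorem 1.2. If its stacks have bounded height, it is tied by Theorem 1.1. Otherwise, Lemmas 5.1 and 3.1 give members of treewidth below 56 and arbitrarily large pathwidth. Together with Lemma 5.2, this proves Theorem 1.2.

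**Standard models.** A weak form of coherence already excludes stacks.

**Lemma 5.3.** *The twelve models listed first in Corollary 1.3 forbid overtaking $\mathsf{rf}$- and $\mathsf{mb}$-edges. OCaml allows uniform stacks of every height, with two threads and one non-atomic location.*

By Lemma 3.1, these twelve models have no stack of height 1. Corollary 1.3 follows from Theorem 1.1 and Lemma 5.1.

**Robustness.** A witness of non-robustness is a consistent execution of the program that is not SC-consistent. Under the twelve models, a witness of treewidth below $k$ has pathwidth at most $\ell=k\log\kappa+(11k)^{14k}$, so the word automata of [5, Section 5] for width $\lfloor\ell\rfloor$ find it. This includes Relaxed, where robustness is undecidable [5] and width bounds serve as under-approximations.

## 6 Lower Bounds

In this section, we prove Theorem 1.4. We first note that the dependence on $\kappa$ is needed, even under SC. Give each node of $T_h$ its own thread and location, and let it read the location of its parent before writing its own. The resulting graph is a tree of pathwidth $\Omega(\log\kappa)$.

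### 6.1 Block Orders

Fix $\beta,L\ge2$, and let $T=T_{\beta^L-1}$. For $v\in T$ and $0\le j\le L$, let $\rho_j(v)$ be the longest prefix of $v$ whose length is a multiple of $\beta^j$.

Each set $S$ with $\{0,L\}\subseteq S\subseteq\{0,\dots,L\}$ defines an order $<_S$ on $T$. To compare $u$ and $v$, take the largest $j\in S$ with $\rho_j(u)\ne\rho_j(v)$, and compare these strings in preorder. So, $\{0,L\}$ gives preorder, and the full set gives a van Emde Boas layout [12]. Digits below are in base $\beta$, counted from position 0.

**Lemma 6.1.** *The following hold.*

1. *Every subtree is a union of at most $|S|$ intervals of $<_S$.*
2. *If $0<j<L$ and $j+1\in S$, then $<_{S\setminus\{j\}}$ and $<_{S\cup\{j\}}$ agree on any two nodes whose lengths have the same $j$-th digit.*
3. *Let $S$ be full, and let $u,v$ be inner nodes such that the lowest non-zero digits of $|u|+1$ and $|v|+1$ have the same position and value. If $u<_Sv$, then $uc<_Svc'$ for all $c,c'\in\{0,1\}$.*

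**One thread and one location.** Let $S$ be full. For each $v$ in the order $<_S$, the thread performs a read $r(v)$, unless $v$ is the root, and then a write $w(v)$. The read $r(vc)$ reads from $w(v)$, and $\mathsf{mo}$ follows $\mathsf{po}$.

This graph has $T$ as a minor, so its pathwidth is at least $(\beta^L-1)/2$. By item 1, at most $4(L+1)+1$ edges leave the events of a subtree, so its treewidth is below $28L+35$ by Lemma 2.2. No two $\mathsf{mb}$-edges overtake. By item 3, the $\mathsf{rf}$-edges fall into $(\beta-1)L$ classes without overtaking. By Lemma 3.1, there is no stack of height $(\beta-1)L$.

Take $L=\lfloor(k-35)/28\rfloor$ and $\beta=\lfloor h/k\rfloor+1$. Then $(\beta-1)L\le h$, and $h\ge k^2$ gives $\beta\ge(hk)^{1/3}$. This proves the first part of Theorem 1.4.

### 6.2 Reordering with Store Buffers

Now let $\beta=2$. A *move* adds or removes an element $j$ of $S$, provided that $0<j<L$ and $j+1\in S$. By item 2, a move splits the nodes into two classes and preserves the order within each. So, two store buffers can carry it out. Moves follow the rules of the reversible pebble game, and we use Bennett's strategy [1].

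**Lemma 6.2.** *There is a sequence of moves $S_0,S_1,\dots,S_m$ with $S_0=\{0,L\}$, $1\in S_m$, and $m\cdot\max_i|S_i|\le L\cdot2^{O(\sqrt{\log L})}$.*

**The execution.** Write $<_i$ for $<_{S_i}$, and $c_i(v)\in\{1,2\}$ for the class of $v$ in the $i$-th move. The graph $G_L$ has threads $t_0,t_1,t_2$ and locations $x,y_1,y_2$, and all accesses use one value.

- Thread $t_0$ runs rounds $i=0,\dots,m$. For each $v$ in the order $<_i$, it performs a read $r_i(v)$ of $y_{c_i(v)}$, unless $i=0$, and then a write $w_i(v)$ to $x$.
- Thread $t_c$, for $c\in\{1,2\}$, runs rounds $i=1,\dots,m$. For each $v$ with $c_i(v)=c$, it performs a read $r'_i(v)$ of $x$ and then a write $w'_i(v)$ to $y_c$. It takes these nodes in the order $<_{i-1}$, which agrees with $<_i$ on them.

The $\mathsf{rf}$-edges are $w_{i-1}(v)\to r'_i(v)$ and $w'_i(v)\to r_i(v)$. Each location has one writing thread, and $\mathsf{mo}$ follows $\mathsf{po}$.

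**Lemma 6.3.** *$G_L$ is TSO-consistent, $\mathsf{tw}(G_L)\le L\cdot2^{O(\sqrt{\log L})}$, and $\mathsf{pw}(G_L)\ge2^{L-2}$.*

The largest $L$ for which this treewidth bound is below $k$ is $k^{1-o(1)}$. This completes the proof of Theorem 1.4.

## 7 Related Work

**Width in weak memory.** The closest works are [4] and [5]. The former bounds the treewidth of SC executions, taken without $\mathsf{mb}$, and shows that TSO executions have large grid minors. Our graph $G_L$ also passes successive rows between threads, but permutes them while keeping the treewidth small. The latter work bounds the pathwidth of robustness witnesses for prefix-closed models. To our knowledge, neither these nor other works characterize when the two widths differ on execution graphs.

**Pathwidth and treewidth.** Robertson and Seymour [13] proved that large pathwidth forces every forest as a minor. Groenland, Joret, Nadara and Walczak [9] proved that a graph of treewidth $k-1$ has pathwidth at most $kh+1$, or contains a subdivision of $T_{h+1}$. Lemma 4.1 combines path decompositions as they do. A stack is a more rigid obstruction, as it consists of single edges in a prescribed order. This is why axioms can exclude it, and Theorem 1.4 shows that the price is exponential.

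**Stacks, queues and ordered patterns.** Madhusudan and Parlato [14] used treewidth to explain decidability results for automata with stacks and queues. Pairwise overtaking edges are analogous to the rainbows of queue layouts [10]. Excluding rainbows does not by itself tie the two widths, since trees have layouts with one queue. Our proof also needs the order to be carried by paths of the graph. Duron, Esperet and Raymond [7] study forbidden patterns along such paths in order to find long induced paths. The stabilization in Lemma 4.3 is in the spirit of the search for idempotents in Simon's factorization theorem [15].

## 8 Conclusion

We have shown that, for a fixed number of threads and locations, tall stacks are the only reason for an execution of small treewidth to have large pathwidth. Among the models of [5], only OCaml allows them. Two questions remain. For fixed domains and constant stack height, the largest pathwidth lies between $2^{k^{1-o(1)}}$ and $2^{O(k\log k)}$ once there are three threads and three locations, and we do not know the exact exponent. Moreover, Theorem 1.2 leaves out RMWs, because keeping an RMW in a restriction requires keeping its whole chain of sources.

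## References

[1] C. H. Bennett. Time/space trade-offs for reversible computation. *SIAM J. Comput.* 18, 1989.

[2] M. Bodirsky and D. Piguet. Finite trees are Ramsey under topological embeddings. arXiv:1002.1557, 2010.

[3] V. Bouchitté and I. Todinca. Treewidth and minimum fill-in: grouping the minimal separators. *SIAM J. Comput.* 31, 2001.

[4] G. K. Conrado and A. Pavlogiannis. An MSO framework for weak-memory verification and robustness. arXiv:2606.20134, 2026.

[5] G. K. Conrado, S. Spengler, M. F. Atig and A. Pavlogiannis. A unifying metatheorem on weak-memory robustness. arXiv:2611.22663, 2026.

[6] M. Cygan et al. *Parameterized Algorithms*. Springer, 2015.

[7] J. Duron, L. Esperet and J.-F. Raymond. Long induced paths in sparse graphs and graphs with forbidden patterns. arXiv:2411.08685, 2024.

[8] K. R. Milliken. A Ramsey theorem for trees. *J. Combin. Theory Ser. A* 26, 1979.

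[9] C. Groenland, G. Joret, W. Nadara and B. Walczak. Approximating pathwidth for graphs of small treewidth. arXiv:2008.00779.

[10] L. S. Heath and A. L. Rosenberg. Laying out graphs using queues. *SIAM J. Comput.* 21, 1992.

[11] M. Kokologiannakis, O. Lahav and V. Vafeiadis. Kater: automating weak memory model metatheory and consistency checking. POPL, 2023.

[12] H. Prokop. *Cache-Oblivious Algorithms*. Master's thesis, MIT, 1999.

[13] N. Robertson and P. D. Seymour. Graph minors. I. Excluding a forest. *J. Combin. Theory Ser. B* 35, 1983.

[14] P. Madhusudan and G. Parlato. The tree width of auxiliary storage. POPL, 2011.

[15] I. Simon. Factorization forests of finite height. *Theoret. Comput. Sci.* 72, 1990.

[16] J. W. Thatcher and J. B. Wright. Generalized finite automata theory with an application to a decision problem of second-order logic. *Math. Systems Theory* 2, 1968.

## A Proofs of Sections 2 and 3

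**Proof of Lemma 2.1.** Let $m_c(v)$ be the largest number of levels of a complete tree with a copy of color $c$ in the subtree of $v$, or 0 if there is none. No $m_c$ decreases from a child to its parent. If $v$ is an inner node of color $c$, then $m_c(v)\ge1+\min(m_c(v0),m_c(v1))$. Comparing with the child that attains this minimum shows, by induction, that $\sum_cm_c(v)$ is at least the number of levels of the subtree of $v$. At the root, the sum is at least $qh+1$, so some term is at least $h+1$. ∎

**Proof of Lemma 2.2.** The bag of $v$ contains the vertices assigned to $v$, and the endpoints of all edges leaving the subtree of $v$, $v0$ or $v1$. It has at most $7p$ vertices. An edge whose endpoints are assigned to different nodes is added exactly along the tree path between these nodes. So, every edge is covered, and the bags of each vertex form a union of paths starting at its own node. ∎

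**Proof of Lemma 3.1.** Let $B_v$ contain $a_v$ and $b_v$. For an inner node $v$, add the thread segments from $a_v$ to $a_{v0}$ and from $b_v$ to $b_{v1}$, without their far ends. Each $B_v$ is connected, and is joined by an edge to $B_{v0}$ and to $B_{v1}$.

The nodes $v,v0$ are consecutive in preorder, and $v1,v$ are consecutive in postorder. So, each event lies in at most two sets $B_v$. In a path decomposition of $G$, replace each event by the nodes $v$ whose sets contain it. This gives a path decomposition of $T_h$. Hence, $h/2+1\le2(\mathsf{pw}(G)+1)$, which is the first claim.

Preorder and postorder disagree on comparable nodes and agree on leaves. If both or neither are reversed in the stack, then the $h+1$ edges of a root-to-leaf path pairwise overtake. Otherwise, the $2^h\ge h+1$ edges of the leaves do. ∎

## B Proofs of Section 4

**Proof of Lemma 4.1.** Take an inclusion-minimal chordal supergraph of $F$ whose cliques have at most $k$ vertices, and a tree decomposition whose bags are its maximal cliques. By [3, Theorem 3.15], each bag $\Omega$ has two properties. No component $Y$ of $F-\Omega$ has $N(Y)=\Omega$. Moreover, any two vertices of $\Omega$ that are non-adjacent in $F$ are neighbors of a common component of $F-\Omega$.

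We first show that $F-Y$ is connected for each such component $Y$. Pick $z\in\Omega\setminus N(Y)$. Every other vertex of $\Omega$ reaches $z$ by an edge or through a component other than $Y$. Each of the other components has a neighbor in $\Omega$, as $F$ is connected.

Now choose, for each vertex of $Z$, a node whose bag contains it. Let $T'$ be the smallest subtree containing these nodes, rooted at one of them, and let $U\supseteq Z$ be the union of its bags. The tree $T'$ has at most $|Z|$ leaves.

A rooted tree with $n$ leaves has a path decomposition with bags of size at most $\log n+2$. To see this, follow the path from the root that always enters a child with the most leaves. The subtrees hanging off it have at most $n/2$ leaves. Decompose each recursively, and add its attachment node to its bags. Applying this to $T'$ and replacing each node by its bag gives a path decomposition of $U$ with bags of size at most $s$.

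Let $Y$ be a component of $F-U$. The nodes whose bags meet $Y$ form a subtree disjoint from $T'$. So, $N(Y)$ lies in the bag $\Omega$ of the nearest node of $T'$, and $Y$ is a component of $F-\Omega$. Thus $|N(Y)|\le k$, and $F-Y$ is connected.

Some bag $B$ of the path decomposition of $U$ contains $\Omega$. After $B$, insert an optimal path decomposition of $Y$, with $B$ added to every bag. Doing this for all components decomposes $F$. As $\mathsf{pw}(F)\ge s$, there is at least one component, and $\mathsf{pw}(F)\le s+\max_Y\mathsf{pw}(Y)$. ∎

**Proof of Lemma 4.2.** As $\mathsf{tw}(G)<k$, there is a set $\Omega$ of at most $k$ events such that every component of $G-\Omega$ contains at most half of $N(X)$ [6, Lemma 7.19]. Let $Z$ consist of $\Omega\cap X$ and the ends of the strands of $X$, so $1\le|Z|\le9k$.

Call $Y\subseteq X\setminus Z$ *good* if $Y$ and $X\setminus Y$ are connected, $|N(Y)\cap X|\le k$, and $\mathsf{pw}(Y)\ge\mathsf{pw}(X)-6k^2$. A good set lies in one component of $G-\Omega$. Its neighbors outside $X$ belong to $N(X)$, and lie in that component or in $\Omega$. So, it has at most $k+2k+k$ neighbors, and is a child of $X$.

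Since $k(\log(11k)+2)\le6k^2$, Lemma 4.1, applied to $X$, gives a good set avoiding any prescribed superset of $Z$ in $X$ of size at most $11k$. Let $Y_0$ be an inclusion-minimal good set. Let $Y_1$ be a good set that also avoids $N(Y_0)\cap X$ and one event of $Y_0$. Being connected, $Y_1$ is either disjoint from $Y_0$ or a proper subset of it. Minimality excludes the latter. ∎

**Proof of Lemma 4.3.** For a proper ancestor $u$ of $v$, let $n(u,v)\in\{1,\dots,4k\}$ count the strands of $X_u$ that meet $X_v$. Let $u'$ be $u$ or an ancestor of $u$. Each strand counted by $n(u,v)$ lies in one counted by $n(u',v)$, and this map is onto. Hence,
$$n(u',v)\le n(u,v).\tag{1}$$
If equality holds, the map is a bijection, so the hull of $X_v$ in $X_{u'}$ lies in $X_u$.

*A stable window.* A *window* of height $\ell\ge1$ consists of a node, its *top*, and the $\ell$ levels below it. Its *value* is the smallest $n(u,v)$ over pairs inside it. Start with the whole tree. While the current window, of height $(4K)^{i+1}$, contains one of height $(4K)^i$ with a larger value, move to that one. There are at most $4k-1$ such steps.

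We thus stop at a window with top $r$, height $4K\ell$ and value $d$, where $\ell\ge1$, in which every window of height $\ell$ also has value $d$. Let $X=X_r$.

Consider one of these smaller windows, with top $u$. It contains a pair of value $d$, and we let $f(u)$ be the lower node of that pair. By (1) and the minimality of $d$, we have $n(r,f(u))=n(u,f(u))=d$. So,
$$\text{the hull of }X_{f(u)}\text{ in }X\text{ lies in }X_u.\tag{2}$$

*The sets.* For $z\in T_{K-1}$, define nodes recursively by
$$p_\varepsilon=r,\qquad q_z=f(p_z),\qquad s_z=f(q_z0),\qquad p_{zc}=s_zc.$$
Each of the $K$ levels descends by at most $2\ell+2\le4\ell$, so all windows used are inside the stable one. Let
$$A_z=X_{q_z},\qquad R_z=X_{q_z}\setminus X_{q_z0},\qquad C_z=X_{s_z}.$$

Property 1 is immediate. By (2), the hull of $A_{zc}$ lies in $X_{s_zc}$. These two regions are disjoint subsets of $C_z$, which gives property 2.

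Also by (2), the hull of $C_z$ lies in $X_{q_z0}$, and so misses $R_z$. As $X_{q_z0}$ is a child of $A_z$, the set $R_z$ is connected and contains both ends of every strand of $A_z$. Any such strand that meets $C_z$ lies in a strand of $X$ as required by property 3. ∎

## C Proofs of Section 5

**Proof of Lemma 5.1.** We use the Ramsey theorem for finite ordered trees in which every inner node has two children, with copies mapping leaves to leaves ([2], see also [8]). It states that, for all such trees $P,Q$ and every number of colors, there is a tree $R$ such that each coloring of the copies of $P$ in $R$ is constant on those inside some copy of $Q$. We may take $R$ complete, since every such tree has a copy in a complete one.

By Lemma 2.1, we first pass to a substack in which the labels of $a_v,b_v$, and the comparisons between these two events, do not depend on $v$. Color each pair of nodes by the comparisons among their four events.

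Two comparable inner nodes are the inner nodes of a copy of one of the two trees with three leaves. Two incomparable inner nodes are the non-root inner nodes of a copy of $T_2$. Give each copy the color of its pair, and apply the theorem once for each of these three trees. We obtain a copy of $T_{h+1}$ whose inner nodes index a uniform stack of height $h$.

For the second claim, the events of a stack in an RMW-free graph include the sources of their reads, so the restriction is defined. Assign $a_v$ and $b_v$ to $v$. A node outside the subtree of $v$ has the same relative position to all nodes inside it. So, none of its events lies between two $a$-events of the subtree, or between two $b$-events, in $\mathsf{po}$ or in $\mathsf{mo}$.

The events of the subtree thus form at most two $\mathsf{po}$-intervals and two $\mathsf{mo}$-intervals, and no $\mathsf{rf}$-edge leaves them. Lemma 2.2 applies with $p=8$. ∎

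**Proof of Lemma 5.2.** A *scheme* lists the data of a uniform stack: its relation, its two labels, and its comparisons for each relative position. There are finitely many schemes. A scheme and a finite non-empty prefix-closed set $T$ of binary strings define a structure $G(T)$ on the events $a_v,b_v$, for $v\in T$. Its $\mathsf{rf}$-edges are the pairs $a_v\to b_v$ if the listed relation is $\mathsf{rf}$, and there are none otherwise.

Call the scheme *valid* if every $G(T)$ is a consistent RMW-free execution graph whose pairs $a_v\to b_v$ satisfy conditions 1–3 of a stack.

A valid scheme gives stacks of every height. Conversely, suppose that stacks of every height occur. By Lemma 5.1 and heredity, some scheme meets the requirement for infinitely many trees $T_h$. Each $G(T)$ is a restriction of one of these graphs, so this scheme is valid.

For a fixed scheme, $\mathsf{po}$, $\mathsf{rf}$ and $\mathsf{mo}$ are MSO-definable on two copies of $T$. Well-formedness, conditions 1–3 and KAT consistency are expressible in MSO over these relations. So, validity states that a computable MSO sentence holds in all finite binary trees, which is decidable [16]. ∎

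**Proof of Lemma 5.3.** We use the axioms of [5, Sections 2.4 and 7, and Appendix B]. All twelve models make $\mathsf{mo};\mathsf{po}$ irreflexive, so $\mathsf{mo}$ agrees with $\mathsf{po}$. Overtaking $\mathsf{mb}$-edges would give
$$a\xrightarrow{\mathsf{mo}}a'\xrightarrow{\mathsf{mo}}b'\xrightarrow{\mathsf{mo}}b,$$
which contradicts $a\xrightarrow{\mathsf{mb}}b$.

Overtaking $\mathsf{rf}$-edges would give $a\xrightarrow{\mathsf{po}\,\cap\,\mathsf{mo}}a'\xrightarrow{\mathsf{rf}}b'\xrightarrow{\mathsf{po}}b$, where $b$ reads from $a$.

- In RA and SRA, this violates (read-coherence). In WRA and LRA, it violates (weak-read-coherence).
- In WRC11, it violates (w-coherence) if $b$ is a read, and (w-atomicity) if $b$ is an RMW.
- In the other models, note that $b=a'$ or $b\xrightarrow{\mathsf{fr}}a'$. So, $\mathsf{fr}^?;\mathsf{rf};\mathsf{poloc}$ relates $b$ to itself. SC, TSO, PSO, PSI and Relaxed forbid all cycles of $\mathsf{poloc}\cup\mathsf{rf}\cup\mathsf{fr}$. RC11 forbids this one by (coherence),and RC20 by (irr-hb) and (rc-read-coherence).

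For OCaml, let one thread perform the writes $a_v$ to a non-atomic location in preorder, with $\mathsf{mo}$ following $\mathsf{po}$. Let another thread perform the reads $b_v$ in postorder. This is a uniform stack. OCaml's happens-before relation is just $\mathsf{po}$ here, so its axioms require that $\mathsf{po}\cup\mathsf{rf}$ be acyclic, and that $\mathsf{po};\mathsf{mo}$ and $\mathsf{po};\mathsf{fr}$ be irreflexive. All three hold, as one thread only writes and the other only reads. ∎

## D Proofs of Section 6

**Proof of Lemma 6.1.** For item 1, fix $v$. For $j\in S$, let $I_j$ contain the nodes $u$ such that $\rho_j(u)$ extends $v$, and $\rho_i(u)=\rho_i(v)$ for all $i\in S$ above $j$. This is an interval of $<_S$, as the extensions of $v$ form an interval of preorder. It lies in the subtree of $v$. Conversely, a node $u$ of that subtree lies in $I_j$ for the largest $j\in S$ with $|\rho_j(u)|\ge|v|$.

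For item 2, if $\rho_{j+1}(u)\ne\rho_{j+1}(v)$, then both orders decide at the same index above $j$. Otherwise, $\rho_j(u)$ and $\rho_j(v)$ have equal length. If they are equal, index $j$ plays no role. If they differ, then their extensions $\rho_i(u),\rho_i(v)$, for $i<j$, compare as they do.

For item 3, let $j$ be the common position. Then $\rho_i(uc)=\rho_i(u)$ and $\rho_i(vc')=\rho_i(v)$ for all $i>j$. If $\rho_{j+1}(u)\ne\rho_{j+1}(v)$, the two comparisons are decided by the same strings. Otherwise, $|u|=|v|$, and $<_S$ orders strings of equal length lexicographically. ∎

**Proof of Lemma 6.2.** View the positive elements of $S$ as pebbles, and temporarily allow pebbles on all integers. Let $n=\lceil\sqrt{\log L}\rceil$ and $g=\lceil L^{1/n}\rceil$.

We define a procedure $P_i(j)$. Given a pebble on $j$ and none strictly between $j-g^i$ and $j$, it toggles position $j-g^i$ and restores all other positions. The procedure $P_0(j)$ is a single move. The procedure $P_{i+1}(j)$ calls
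$$P_i(j),\ P_i(j-g^i),\ \dots,\ P_i(j-(g-1)g^i),$$
and then repeats the first $g-1$ calls in reverse order. By induction, $P_i$ makes $(2g-1)^i$ moves and uses at most $ig+1$ pebbles below $j$ at any time.

As $g^n\ge L$, the run of $P_n(L)$ pebbles position 1 at some point, and it cannot pebble a smaller position earlier. We stop there. Since $g\le2L^{1/n}$ and $g\le2^n$, we have $m\le4^nL$ and $|S_i|\le n2^n+3$. ∎

**Proof of Lemma 6.3.**

*Consistency.* Without RMWs and fences, TSO holds if some total order contains $\mathsf{rf}$, $\mathsf{mo}$, $\mathsf{fr}$, $\mathsf{poloc}$, and every $\mathsf{po}$-pair other than those from a write to a read. For $i=0,\dots,m$, and for each $v$ in the order $<_i$, list those of the events
$$w'_i(v),\ r_i(v),\ w_i(v),\ r'_{i+1}(v)$$
that exist. This list respects $\mathsf{mo}$, and each read directly follows its source. So, it respects $\mathsf{rf}$ and $\mathsf{fr}$.

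It also respects the order of $t_0$. In $t_1$ and $t_2$, it keeps the reads in order and the writes in order, and places each $r'_i(v)$ before $w'_i(v)$. Hence, it only reverses $\mathsf{po}$-pairs from a write of $y_c$ to a read of $x$.

*Treewidth.* Assign each event to the node indexing it, so each node receives $4m+1$ events and no $\mathsf{rf}$-edge joins different nodes. The other edges form three $\mathsf{sb}$-paths and three $\mathsf{mb}$-paths. Each consists of at most $m+1$ rounds, and each round is sorted by some $<_i$. By item 1 of Lemma 6.1, at most $12(m+1)\max_i|S_i|$ edges leave the events of a subtree. Lemmas 2.2 and 6.2 give the bound.

*Pathwidth.* The events of each node $v$ form a path $w_0(v),r'_1(v),w'_1(v),r_1(v),w_1(v),\dots$, which we contract. The $\mathsf{mb}$-edges on $x$ then join any two nodes that are consecutive in $<_0$ or in $<_m$.

The order $<_0$ is preorder, so it joins each inner node $u$ to $u0$. As $1\in S_m$, the order $<_m$ lists $v,v0,v1$ consecutively whenever $|v|$ is even. Contract these triples for all $v\in\{00,10\}^*$ with $|v|\le2^L-2$. The triple of $v$ is adjacent to those of $v00$ and $v10$, whenever they exist. So, $G_L$ has $T_{2^{L-1}-1}$ as a minor, and its pathwidth is at least $2^{L-2}$. ∎
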